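# How Far Triggering Times Can Move the Consensus Value in Self-Triggered Multi-Agent Systems with Relative Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus value of single integrators that sample relative states at their own triggering times is studied. On a large directed ring, times permitted by the degree-based rule of Yi, Wei and Johansson can give almost all of the weight in this value to a vanishing fraction of the agents. For exact measurements, the worst deviation from the initial average, relative to the initial range, is determined up to absolute constants over strongly connected balanced graphs with at most $n$ agents. For $h\le1/2$, it is $\min\{1,h\sqrt{\log n}\}$ if inter-event times are at most $h$ divided by the largest in-degree, and $\min\{1,hn\}$ if each agent uses its own in-degree. On undirected graphs it tends to zero with $h$, uniformly in the size and the weights.

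## I. INTRODUCTION

A consensus protocol is usually expected to agree on a particular value, such as the initial average. Self-triggered control saves measurements by letting each agent choose when to sample. It is therefore important to know how much these choices can change the result.

Yi, Wei and Johansson [1], building on work on asynchronous consensus such as [2], gave a very simple rule. An agent with in-degree $l_i$ may use any triggering times with
$$\delta/l_i<t^i_{k+1}-t^i_k<(1-\delta)/l_i,\qquad \delta\in(0,\tfrac12).\tag{1}$$
The rule gives practical consensus on directed graphs with a spanning tree, both when quantized states are broadcast and when quantized relative states are sensed. With broadcasts, a weighted average of the states is conserved [1, Remark 4]. For distributed sensing [1, Theorem 4], no claim is made about the value reached. We ask whether conservation extends to that case at least approximately, perhaps after making the window (1) narrower or faster.

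It is known that asynchrony changes the consensus value [3]. For random updates, the expected error is bounded in [4], and [5] gives conditions under which the mean square error vanishes as the network grows. Consensus weights of deterministic time-varying networks are estimated in [6]. The average can be kept exactly if the two ends of each undirected edge sample together [7]. To our knowledge, the worst-case order of the error over independently chosen triggering times has not been determined.

We first show that conservation fails almost completely. For every $\delta$ and $\varepsilon>0$, a large directed ring with initial values in $\{0,1\}$ and average below $\varepsilon$ can obey (1) and agree on a value above $1-\varepsilon$. This persists under a sufficiently fine rounding quantizer. We then find how fast the agents must sample to prevent it. The table gives the worst relative error for exact measurements on strongly connected graphs with at most $n$ agents. Here $h\le\frac12$, $L_{\max}=\max_i l_i$, and each entry is capped at one.

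| Graphs | Inter-event times $\le h/L_{\max}$ | Inter-event times $\le h/l_i$ |
|---|---|---|
| undirected | $\Theta(h)$ | $\Omega(h)$ and $O(h^{2/3})$ |
| balanced | $\Theta(h\sqrt{\log n})$ | $\Theta(hn)$ |
| general (weighted average) | $\Theta(h\sqrt{\log n})$ | $\Omega(hn)$ and $O((hn)^{2/3})$ |

On the ring, the triggering times control the variance of a random walk. That such control can make a limiting distribution singular is known for diffusions [8], and a related localization of controlled walks is proved in [9]. These works motivate our construction, which also uses classical facts about lacunary series [10].

Section II collects the tools. Sections III and IV treat the two columns of the table, Section V solves a two-agent example, and Section VI concludes.

## II. PRELIMINARIES

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are also absolute. Integrals without limits are over $t\in[0,\infty)$.

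### A. Algebraic Graph Theory

Agent $i$ measures agent $j$ with weight $a_{ij}\ge0$, where $a_{ii}=0$. Put $l_i=\sum_ja_{ij}$ and $(Lf)_i=\sum_ja_{ij}(f_i-f_j)$. In a graph with a spanning tree, the root component evolves on its own and fixes the consensus value. We therefore take all graphs to be strongly connected, with $n\ge2$.

Let $\xi$ be the positive probability vector with $\xi^\top L=0$. The graph is *balanced* if $\xi=\mathbf 1/n$, and *undirected* if $a_{ij}=a_{ji}$. Define
$$\langle f,g\rangle=\sum_i\xi_if_ig_i,\quad \Gamma_i(f)=\sum_ja_{ij}(f_i-f_j)^2,\quad \mathcal E(f)=\tfrac12\sum_i\xi_i\Gamma_i(f),$$
and $\|f\|^2=\langle f,f\rangle$.

The flow $\xi_ia_{ij}$ is a circulation, so it is a nonnegative combination of directed cycles. Let $\ell$ be the least integer such that cycles of length at most $\ell$ suffice. Then $2\le\ell\le n$, and $\ell=2$ for undirected graphs. The next lemma is standard. Its last part is the sector inequality for bounded cycles, see [11].

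**Lemma 1.** We have $\langle f,Lf\rangle=\mathcal E(f)\le2\sum_i\xi_il_if_i^2$, $\;(Lf)_i^2\le l_i\Gamma_i(f)$, and
$$|\langle f,Lg\rangle|\le\ell\sqrt{\mathcal E(f)\mathcal E(g)}.\tag{2}$$

*Proof.* The first claims follow from $\xi^\top L=0$ and the Cauchy–Schwarz inequality. On a cycle of length $m$, the sum $\sum f_i(g_i-g_j)$ over its edges is unchanged when a constant is subtracted from $f$. Its modulus is thus at most
$$\tfrac12\sum|f_i-f_j|\sum|g_i-g_j|\le\tfrac m2\Big(\sum(f_i-f_j)^2\sum(g_i-g_j)^2\Big)^{1/2}.$$
Summing over the cycles and applying Cauchy–Schwarz gives (2). ∎

The following is a version of the sorting argument in [12].

**Lemma 2.** On a balanced graph, $\sum_i\int|(Le^{-tL})_{ji}|\le n-1$ for every $j$.

*Proof.* Let $\pi(t)$ be row $j$ of $e^{-tL}$. By balance, $\dot\pi_i=\sum_ka_{ki}(\pi_k-\pi_i)$. Put $\phi_i=\sum_m|\pi_i-\pi_m|$, $\sigma_i=\sum_m\operatorname{sgn}(\pi_i-\pi_m)$ and $\Psi=\frac12\sum_i\phi_i$. Then $\dot\Psi=\sum_i\sigma_i\dot\pi_i$ almost everywhere. For every $m$,
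$$\operatorname{sgn}(\pi_i-\pi_m)(\pi_k-\pi_i)\le|\pi_k-\pi_m|-|\pi_i-\pi_m|,$$
with slack $|\pi_k-\pi_i|$ when $m=i$. Hence $\sigma_i(\pi_k-\pi_i)\le\phi_k-\phi_i-|\pi_k-\pi_i|$. Multiply by $a_{ki}$ and sum. The $\phi$ terms cancel by balance, so $\dot\Psi\le-\sum_i|\dot\pi_i|$. Finally, $\Psi\ge0$ and $\Psi(0)=n-1$. ∎

### B. Martingales

**Lemma 3** ([13]). Let $Z$ be the final value of a finite martingale started at zero. If its increments are bounded in modulus by $\kappa$ and their conditional variances sum to at most $V$, then $\Pr(Z\le-z)\le\exp(-z^2/(2V+2\kappa z))$ for $z>0$.

### C. The System and Its Consensus Value

A *schedule* gives each agent triggering times $0=t^i_1<t^i_2<\cdots$ tending to infinity. The sensing protocol of [1] is
$$\dot x_i(t)=\sum_ja_{ij}\,q\big(x_j(t^i_k)-x_i(t^i_k)\big),\qquad t\in[t^i_k,t^i_{k+1}),\tag{3}$$
where $|q(z)-z|\le\delta_u$. Except in Corollary 1, we take $q(z)=z$, which isolates the effect of timing. Some restriction is needed for a limit to exist, since $q(z)=z+\delta_u$ makes a ring drift forever.

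**Definition 1.** Let $0<h\le\frac12$. A schedule is *$h$-local* if $t^i_{k+1}-t^i_k\le h/l_i$ for all $i,k$. It is *$h$-common* if $t^i_{k+1}-t^i_k\le h/L_{\max}$ for all $i,k$.

Every $h$-common schedule is $h$-local. Fix an $h$-local schedule. On $[t^i_k,t^i_{k+1}]$, the state $x_i(t)$ is a convex combination of the entries of $x(t^i_k)$. Thus $x(0)\mapsto x(t)$ is a stochastic matrix. Put
$$y=-Lx,\qquad v=\dot x,\qquad r=v-y.$$
Then $\dot y=-Lv$, and on $[t^i_k,t^i_{k+1})$ we have $v_i(t)=y_i(t^i_k)$ and
$$r_i(t)=\int_{t^i_k}^t(Lv)_i\,ds.\tag{4}$$
Since $\frac12\frac d{dt}\|y\|^2=-\mathcal E(v)+\langle r,Lv\rangle$, every $C^1$ weight $\rho$ satisfies
$$\Big[\tfrac12\rho\|y\|^2\Big]_0^T+\int_0^T\rho\,\mathcal E(v)=\tfrac12\int_0^T\rho'\|y\|^2+\int_0^T\rho\langle r,Lv\rangle.\tag{5}$$

**Lemma 4.** Let $\rho\ge0$ be nondecreasing, let $s=t^i_k$, and let $s<s'\le t^i_{k+1}$. Then
$$\int_s^{s'}\rho\,r_i(Lv)_i\le\tfrac12\rho(s')\,r_i(s'-)^2.\tag{6}$$
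If moreover $\rho(s')\le\theta\rho(s)$, then
$$\int_s^{s'}\rho\,r_i(Lv)_i\le\frac{\theta h}2\int_s^{s'}\rho\,\Gamma_i(v),\qquad \int_s^{s'}\rho\,r_i^2\le\theta h(s'-s)\int_s^{s'}\rho\,\Gamma_i(v).\tag{7}$$

*Proof.* By (4), $r_i(Lv)_i=\frac12\frac d{dt}r_i^2$, and integration by parts gives (6). By Cauchy–Schwarz and Lemma 1, $r_i(t)^2\le h\int_s^{s'}\Gamma_i(v)$ on $[s,s')$. This gives (7). ∎

**Lemma 5.** There is a probability vector $w$, depending only on the graph and the schedule, such that $x(t)\to x_\infty\mathbf 1$ exponentially, where $x_\infty=w^\top x(0)$. The functions $y,v,r$ decay exponentially, and
$$x_\infty-\xi^\top x(0)=\int\xi^\top r.\tag{8}$$

*Proof.* Take $\rho=e^{\epsilon t}$ with $\epsilon>0$ so small that (7) always applies with $\theta=3/2$. The last term of (5) is then at most $\frac34\int_0^T\rho\,\mathcal E(v)$.

Since $\xi^\top y=0$, the quantity $\|y\|^2$ is bounded by a graph-dependent multiple of $\mathcal E(y)\le2\mathcal E(v)+2\mathcal E(r)$. By (7), $\int_0^T\rho\|y\|^2\le C_L\int_0^T\rho\,\mathcal E(v)$, with $C_L$ independent of $\epsilon$ and $T$. For $\epsilon\le1/(2C_L)$, (5) gives $e^{\epsilon T}\|y(T)\|^2\le\|y(0)\|^2$.

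Hence $v$ decays exponentially too, and $x$ converges to a point of $\ker L=\mathbb R\mathbf 1$. Formula (8) follows from $\xi^\top v=\xi^\top r$. ∎

**Definition 2.** The *bias* of the schedule is
$$\beta=\max_{x(0)\in[0,1]^n}|x_\infty-\xi^\top x(0)|=\tfrac12\sum_i|w_i-\xi_i|\le1.$$

If all agents trigger together, then $\xi^\top v=0$ and $\beta=0$.

## III. TRIGGERING WITH A COMMON BOUND

### A. Lower Bound on the Directed Ring

In the *directed ring*, agent $i\in\mathbb Z_n$ measures agent $i+1$ with weight one. Thus $L=-D$, where $(Df)_i=f_{i+1}-f_i$. The graph is balanced and all in-degrees equal one.

**Theorem 1.** There are absolute constants $c,n_0$ with the following property. Let $0\le a<b\le\frac12$, $\eta=(b-a)^2/(a+b)$ and $n\ge n_0$. On the directed ring there are a schedule with all inter-event times in $(a,b)$ and a set $S$ of agents such that
$$|S|\le n^{1-c\eta^2},\qquad\sum_{i\in S}w_i\ge1-2n^{-c\eta^2}.$$

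*Proof.* We construct a function $f$ of typical size $\sqrt{\log n}$ and a schedule that concentrates $w$ where $f\gtrsim\eta\log n$.

(a) *One period.* Put $H=a+b$, $d=(b-a)/4$ and $\gamma=d^2/2=\eta H/32$. All agents trigger at the multiples of $H$. In each period, agent $i$ triggers once more, at an offset $s_i\in\{H/2,\,H/2+d\}$. All inter-event times lie in $(a,b)$.

Let $x$ be the state at the start of a period. Agent $i$ has velocity $(Dx)_i$ before $s_i$. Afterwards its velocity is
$$(Dx)_i+s_i(D^2x)_i+1_{\{s_{i+1}<s_i\}}\tfrac{dH}2(D^2x)_{i+1}.$$
The state at the end of the period is therefore $Mx$, where $M$ is stochastic and
$$(Mx)_i=x_i+H(Dx)_i+s_i(H-s_i)(D^2x)_i+1_{\{s_{i+1}<s_i\}}\tfrac{dH}2\big(\tfrac H2-d\big)(D^2x)_{i+1}.\tag{9}$$

Define $P=I+HD+(H^2/4-\gamma)D^2$ and $u_m=P^mf$, with $f$ chosen below. In the period $[mH,(m+1)H]$, take $s_i=H/2$ exactly when $(D^2u_m)_i\ge0$, and call the resulting matrix $M_m$. For $x=u_m$, the last term of (9) is nonnegative, because $s_{i+1}<s_i$ forces $(D^2u_m)_{i+1}\ge0$. Hence, entrywise,
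$$M_mu_m\ge u_{m+1}+\gamma|D^2u_m|.\tag{10}$$

(b) *The function $f$.* Let $A$ be a large absolute integer, fixed in (d), and let $n\ge n_0=A$. Put
$$K=\lfloor\log_An\rfloor,\qquad\omega_k=2\pi A^{k-1}/n,\qquad f_j=\sum_{k=1}^K\cos(\omega_kj).$$
All frequencies are at most $2\pi/A$.

For $|u|\le1$ and real $z$, convexity gives $e^{zu}\le\cosh z+u\sinh z$. No nonempty signed sum of distinct numbers $A^{k-1}$, $k\le K$, is divisible by $n$. Expanding the product over $k$ therefore gives
$$\frac1n\sum_je^{zf_j}\le(\cosh z)^K\le e^{z^2K/2}.\tag{11}$$

On $e^{\mathrm i\omega_kj}$, the operator $D$ has eigenvalue $\zeta_k=e^{\mathrm i\omega_k}-1$. Let $p_k$ be the corresponding eigenvalue of $P$. We have $P=(I+sD)(I+(H-s)D)$ with $s=H/2+\sqrt\gamma$, and both $s$ and $H-s$ lie in $(0,\frac12)$. Also $|1+s\zeta_k|^2=1-s(1-s)|\zeta_k|^2$ and $\arg(1+s\zeta_k)=s\omega_k+O(s\omega_k^3)$. For large $A$ it follows that
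$$\tfrac12\omega_k^2\le|\zeta_k|^2\le\omega_k^2,\quad e^{-H\omega_k^2}\le|p_k|\le e^{-H\omega_k^2/8},\quad\arg p_k=H\omega_k+O(H\omega_k^3).\tag{12}$$

(c) *A backward walk.* Extend vectors periodically to $\mathbb Z$ and fix a large $N$. Start from $X_N=0$. For $m=N-1,\dots,0$, put $X_m=X_{m+1}+J_m$, where $J_m\in\{0,1,2,3\}$ is drawn according to row $X_{m+1}$ of $M_m$. The law of $X_0$ modulo $n$ is a row of $M_{N-1}\cdots M_0$, so it tends to $w$ as $N\to\infty$.

Apply (9) to linear and quadratic sequences. Conditionally on the earlier steps of the walk, this gives $\mathbb EJ_m=H$ and $\mathbb EJ_m(J_m-1)\ge\frac38H^2$, where we used $d\le H/4$. Since $H\le1$,
$$\tfrac38H\le\operatorname{Var}J_m\le\mathbb EJ_m^2\le3H.\tag{13}$$

(d) *A gain at every frequency.* Let $N_k=\lceil16/(H\omega_k^2)\rceil$ and $\mathcal T_k=\{N_k,\dots,2N_k-1\}$. Then $16\le H\omega_k^2N_k\le17$ and $N_k\ge2N_{k+1}$. For $N\ge2N_1$, the walk passes through the disjoint stages $\mathcal T_1,\dots,\mathcal T_K$ in this order. Put
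$$Y_k=H\sum_{m\in\mathcal T_k}|D^2u_m(X_{m+1})|,$$
and let $\mathbb E_k$ be expectation given $X_N,\dots,X_{2N_k}$. We claim that, for an absolute $c_0>0$,
$$0\le Y_k\le C,\qquad\mathbb E_kY_k\ge c_0.\tag{14}$$

For $m\in\mathcal T_k$, frequency $k$ contributes $|\zeta_k|^2|p_k|^m\cos\Theta_m$ to $D^2u_m(X_{m+1})$, where
$$\Theta_m=\omega_kX_{m+1}+m\arg p_k+2\arg\zeta_k.$$
By (12), its amplitude lies between $\frac12e^{-34}\omega_k^2$ and $\omega_k^2$. The other frequencies contribute in modulus at most
$$\omega_k^2\sum_{j\ge1}\big(A^{-2j}+A^{2j}e^{-2A^{2j}}\big)\le CA^{-2}\omega_k^2,$$
with $C$ independent of $A$. This proves $Y_k\le C$.

Since $\Theta_{m-1}-\Theta_m=\omega_kJ_m-\arg p_k$, Taylor's formula shows that the conditional mean of $\cos^2\Theta_{m-1}-\cos^2\Theta_m$ is
$$\omega_k^2\,(\operatorname{Var}J_m)\,(1-2\cos^2\Theta_m)+O(H\omega_k^3).$$
Summing over $\mathcal T_k$ and using (13), we get
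$$1\ge H\omega_k^2\Big(\tfrac38N_k-C\omega_kN_k-6\,\mathbb E_k\sum_{m\in\mathcal T_k}\cos^2\Theta_m\Big).$$
For large $A$ we have $C\omega_k\le1/16$, so $\mathbb E_k\sum_{\mathcal T_k}\cos^2\Theta_m\ge N_k/24$. Since $|\cos|\ge\cos^2$,
$$\mathbb E_kY_k\ge H\omega_k^2N_k\big(e^{-34}/48-CA^{-2}\big).$$
Fixing $A$ large enough proves (14).

(e) *Concentration.* Let $Z=\sum_{m<N}[u_m(X_m)-(M_mu_m)(X_{m+1})]$. Telescoping and (10) give
$$f(X_0)\ge u_N(0)+Z+\frac\eta{32}\sum_{k=1}^KY_k.\tag{15}$$
Read in the order of the walk, $Z$ is a martingale sum. Its increments are bounded by $3\|Du_m\|_\infty\le3\sum_k\omega_k\le C$. By (12) and (13), their conditional variances sum to at most
$$3H\sum_{m\ge0}\Big(\sum_k\omega_ke^{-Hm\omega_k^2/8}\Big)^2\lesssim\sum_{k,k'}\frac{\omega_k\omega_{k'}}{\omega_k^2+\omega_{k'}^2}\le\sum_{k,k'}A^{-|k-k'|}\lesssim K.$$

Put $c_1=c_0/32$. Apply Lemma 3 to $Z$ and to $\sum_k(Y_k-\mathbb E_kY_k)$, noting that $\eta\le1$. With probability at least $1-2e^{-c\eta^2K}$, both $Z\ge-\frac14c_1\eta K$ and $\sum_kY_k\ge\frac34c_0K$.

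Let $S=\{j:f_j\ge\frac14c_1\eta K\}$ and let $N\to\infty$, so that $u_N\to0$. By (15), $\sum_{S}w_j\ge1-2e^{-c\eta^2K}$. By (11) and Markov's inequality, $|S|\le ne^{-c\eta^2K}$. Since $K\asymp\log n$, the theorem follows. ∎

Taking expectations in (15) and letting $N\to\infty$ also gives
$$w^\top f\ge c_1\eta K.\tag{16}$$

The conclusion carries over to the rounding quantizer used in the simulations of [1], namely $q(z)=2k\delta_u$ for $z\in[(2k-1)\delta_u,(2k+1)\delta_u)$.

**Corollary 1.** Let $\delta\in(0,\frac12)$ and $\varepsilon>0$. On every sufficiently large directed ring there are a schedule obeying (1), a set $S$ with $|S|\le\varepsilon n$, and a time $T$ with the following property. If $x(0)=R\mathbf 1_S$ with $R\ge2T\delta_u/\varepsilon$, then the solution of (3) with the rounding quantizer satisfies $x_i(t)\ge(1-\varepsilon)R$ for all $i$ and all $t\ge T$.

*Proof.* Apply Theorem 1 with $(a,b)=(\delta,\frac12)$. For large $n$, there is a multiple $T$ of $H$ at which all states of the exact system exceed $(1-\varepsilon/2)R$.

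The difference between the quantized and exact states of agent $i$ at time $t$ is a convex combination of the differences at $t^i_k$, plus an error of at most $(t-t^i_k)\delta_u$. By induction over triggering times, it is at most $t\delta_u$. This proves the claim at time $T$.

All agents trigger at $T$. Moreover, $q(z)=\vartheta z$ for some $\vartheta\in[0,2]$, and inter-event times are below $\frac12$. Every later state is therefore a convex combination of the states at time $T$. ∎

### B. Matching Upper Bound

**Theorem 2.** There are absolute constants $h_0,C$ such that, on every strongly connected graph, every $h$-common schedule with $h\le h_0$ satisfies
$$\sum_i\frac{w_i^2}{\xi_i}\le\ell^{\,Ch^2}.$$

*Proof.* Rescale time so that $L_{\max}=1$. Let $\alpha=C_1h^2$, with $C_1$ chosen below, and take $h_0\le1/8$ so small that $\alpha\le1$. Define
$$\sigma(t)=(1+t)(1+t/\ell^2),\qquad g(t)=\exp\Big(-\alpha\int_0^t\frac{ds}{\sigma(s)}\Big),\qquad\rho=g\sigma.$$
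Then $\rho'=g(\sigma'-\alpha)$ lies between $0$ and $2g(1+t/\ell^2)$. Also $\rho\ge gt^2/\ell^2$ and $\rho(t+h)\le2\rho(t)$. Put $U=\int g\,\mathcal E(x)$ and $Q=\int\rho\,\mathcal E(v)$, which are finite by Lemma 5.

(a) By (7) with $\theta=2$ and Lemma 1,
$$\int\rho\|r\|^2\le4h^2Q,\qquad\int\rho\,\mathcal E(y)\le2Q+4\int\rho\|r\|^2\le3Q.\tag{17}$$
Lemma 1 gives $\|y\|^2\le2\mathcal E(x)\le4\|x\|^2$, and (2) gives
$$\|y\|^2=-\langle y,Lx\rangle\le\ell\sqrt{\mathcal E(x)\mathcal E(y)}.\tag{18}$$
By Cauchy–Schwarz, $\int g\,t\ell^{-2}\|y\|^2\le\sqrt{3UQ}$. Now (5) and (7) yield
$$(1-2h)Q\le2\|x(0)\|^2+2U+\sqrt{3UQ}.$$
Thus $Q\le C_2(\|x(0)\|^2+U)$, where $C_2$ does not depend on $C_1$.

(b) Since $\dot x=-Lx+r$,
$$\frac12\frac d{dt}\big(g\|x\|^2\big)=-g\,\mathcal E(x)-\frac{\alpha g}{2\sigma}\|x\|^2+g\langle x,r\rangle\le-g\,\mathcal E(x)+\frac\rho{2\alpha}\|r\|^2.$$
By (17), $U\le\frac12\|x(0)\|^2+2Q/C_1$. Choosing $C_1=4C_2$ gives $Q\le3C_2\|x(0)\|^2$.

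(c) We have $\int1/\sigma=\frac{2\ell^2}{\ell^2-1}\log\ell\le3\log\ell$, so $\int1/\rho\le(\ell^{3\alpha}-1)/\alpha$. By (8), Cauchy–Schwarz and (17),
$$|(w-\xi)^\top x(0)|^2\le4h^2Q\int\frac1\rho\le3(\ell^{3\alpha}-1)\|x(0)\|^2\le(\ell^{9\alpha}-1)\|x(0)\|^2.$$
Taking $x_i(0)=w_i/\xi_i-1$ gives $\sum_iw_i^2/\xi_i\le\ell^{9\alpha}$. ∎

**Remark 1.** On a balanced graph with $h\le h_0$, Theorem 2 and Cauchy–Schwarz show that a set carrying half of the weight has at least $\frac14n^{1-Ch^2}$ agents. Theorem 1 with $(a,b)=(0,h)$ has $\eta=h$. The order $h^2$ in the exponent is therefore optimal.

**Theorem 3.** Let $n\ge2$ and $0<h\le\frac12$. The supremum of $\beta$ over $h$-common schedules on strongly connected graphs with at most $n$ agents is $\asymp\min\{1,h\sqrt{\log n}\}$. Directed rings attain this order. Over undirected graphs the supremum is $\asymp h$.

*Proof.* Put $\phi_i=w_i/\xi_i-1$ and use $L^p(\xi)$ norms, so that $2\beta=\|\phi\|_1\le\|\phi\|_2$. If $h\le h_0$ and $h^2\log\ell\le1$, Theorem 2 gives
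$$\|\phi\|_2\lesssim h\sqrt{\log\ell}.\tag{19}$$
Otherwise $\beta\le1\lesssim h\sqrt{\log\ell}$. This proves both upper bounds.

The example in Section V has $\beta\ge h/32$. It gives the lower bounds for undirected graphs and for $n<n_0$.

Let $n\ge n_0$. The supremum is nondecreasing in $h$, so we may assume $h\le h_0$ and $h^2\log n\le1$. Take the schedule of Theorem 1 with $(a,b)=(0,h)$. The function $f$ has mean zero, and $\|f\|_4\lesssim\sqrt K$ by (11). By (16), Hölder's inequality and (19),
$$c_1hK\le\langle\phi,f\rangle\le\|\phi\|_1^{1/2}\|\phi\|_2^{1/2}\|f\|_4\lesssim\big(\beta h\sqrt K\big)^{1/2}\sqrt K.$$
Hence $\beta\gtrsim h\sqrt K\asymp h\sqrt{\log n}$. ∎

## IV. TRIGGERING WITH DEGREE-BASED BOUNDS

Rule (1) lets an agent of small in-degree sample slowly even when its neighbors move quickly. Such an agent can time its samples to a passing wave, which raises the factor $\sqrt{\log n}$ to $n$.

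### A. Balanced Graphs

**Theorem 4.** Let $n\ge2$ and $0<h\le\frac12$. The supremum of $\beta$ over $h$-local schedules on strongly connected balanced graphs with at most $n$ agents is $\asymp\min\{1,hn\}$.

*Proof.* (a) *Upper bound.* Consider a graph with $n$ agents. We may assume $hn\le\frac14$. Let $\|x(0)\|_\infty\le1$ and $V=\max_j\int|v_j|$, which is finite by Lemma 5. By (4),
$$\int|r_i|\le\frac h{l_i}\int|(Lv)_i|\le2hV.\tag{20}$$
Let $v^0(t)=-Le^{-tL}x(0)$ be the velocity under continuous sensing. Variation of constants gives
$$v(t)-v^0(t)=r(t)-\int_0^tLe^{-(t-s)L}r(s)\,ds.$$
By Lemma 2, $\int|v^0_j|\le n$ and $\int|v_j-v^0_j|\le2hnV$. Thus $V\le n+V/2$, so $V\le2n$. By (8) and (20), $2\beta\le4hn$.

(b) *First-order formula.* Put $r^0_i(t)=v^0_i(t^i_k)-v^0_i(t)$ on $[t^i_k,t^i_{k+1})$. Then (4) holds for the pair $r-r^0$, $v-v^0$. As in (20), $\int|r_i-r^0_i|\le2h\cdot2hnV\le8h^2n^2$. Hence, for $hn\le\frac14$,
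$$2\beta\ge\frac1n\sum_i\int r^0_i-8h^2n^2.\tag{21}$$

(c) *The graph.* Let $n=2m$ with $m$ large, and put $\omega=2\pi/m$ and $\lambda=\omega^2$. Take a directed ring of $m$ agents. Join each ring agent $j$ to a new agent $j'$ with weight $\lambda$ in both directions. This graph is balanced.

Let $\zeta=e^{\mathrm i\omega}-1$. The equation $\nu^2-\zeta\nu-\lambda^2=0$ has a root $\nu=\zeta+O(\omega^3)$. Put $z=\lambda/\nu$, so that $|z|\asymp\omega$. The vector with entries $e^{\mathrm i\omega j}$ at $j$ and $ze^{\mathrm i\omega j}$ at $j'$ is an eigenvector of $-L$ with eigenvalue
$$\mu=\nu-\lambda=\mathrm i\omega-\tfrac32\omega^2+O(\omega^3).$$
Let $x(0)$ be its real part. Then $\|x(0)\|_\infty\le1$ and $v^0_{j'}(t)=\operatorname{Re}(\mu ze^{\mu t+\mathrm i\omega j})$. At every time, $v^0$ sums to zero over the ring agents and, separately, over the new agents.

(d) *The schedule.* The ring agents trigger together with period $h/(1+\lambda)$. The new agents trigger at all multiples of $\tau=h/\lambda$. Agent $j'$ also triggers at $(k+\frac12)\tau$ whenever $v^0_{j'}((k+\frac12)\tau)>v^0_{j'}(k\tau)$. This schedule is $h$-local.

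By the zero sums, only the additional triggers contribute to $\sum_ir^0_i$. Writing $b_k=\mu z(e^{\mu\tau/2}-1)e^{\mu k\tau}$, we get
$$\frac1n\sum_i\int r^0_i=\frac\tau{2n}\sum_{k\ge0}\sum_{j=1}^m\big[\operatorname{Re}(b_ke^{\mathrm i\omega j})\big]_+\ge\frac\tau{16}\sum_{k\ge0}|b_k|.$$
The inequality holds because $\cos(\omega j+\psi)$ has mean zero and mean square $\frac12$ over $j$, so its positive part has mean at least $\frac14$.

If $hn$ is below a small absolute constant, then $|\mu|\tau\le1$ and $|e^{\mu\tau/2}-1|\ge|\mu|\tau/4$. Also $\sum_k|e^{\mu k\tau}|\ge1/(\tau|\operatorname{Re}\mu|)$. Therefore
$$\tau\sum_k|b_k|\ge\frac{|\mu|^2|z|\tau}{4|\operatorname{Re}\mu|}\asymp\omega\tau\asymp hn.$$
By (21), $\beta\gtrsim hn$ whenever $hn\le c$.

Larger $h$ is covered by monotonicity, and odd $n$ by using one agent fewer. Bounded $n$ is covered by Section V. ∎

**Remark 2.** Let $\varepsilon$ be below a small absolute constant. To guarantee $\beta\le\varepsilon$ on all strongly connected balanced graphs with at most $n$ agents, the largest usable $h$ has order $\varepsilon/\sqrt{\log n}$ for common bounds and $\varepsilon/n$ for degree-based bounds.

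### B. General Graphs

**Theorem 5.** On every strongly connected graph, every $h$-local schedule has $\beta\lesssim(h\ell)^{2/3}$. In particular, $\beta\lesssim h^{2/3}$ on undirected graphs.

*Proof.* We may assume $h\le\frac18$ and $h\ell\le1$. Let $x(0)\in[0,1]^n$. Then $x(t)\in[0,1]^n$ and $|r_i|\le2l_i$. Put
$$U=\int\mathcal E(x),\qquad Q=\int t^2\mathcal E(v),\qquad B=\sum_i\xi_i\int|r_i|.$$
From $\frac12\frac d{dt}\|x\|^2=-\mathcal E(x)+\langle x,r\rangle$ we get $U\le\frac12+B$.

(a) Take $\rho=t^2$. Call an inter-event interval $[s,s')$ of agent $i$ *regular* if $s'\le2s$. On regular intervals, (7) holds with $\theta=4$.

The other intervals end before $2h/l_i$, and their right endpoints more than double from one to the next. By (6) and $|r_i|\le2l_i$, they contribute at most $11h^2$ to $\int t^2r_i(Lv)_i$ and at most $11h^3$ to $\int t^2l_ir_i^2$.

Lemma 1 now gives $\int t^2\mathcal E(y)\lesssim Q+h^2$. From (5) and (18),
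$$(1-4h)Q\le11h^2+\int t\|y\|^2\lesssim h^2+\ell\sqrt{U(Q+h^2)}.$$
Hence $Q\lesssim h^2+\ell^2U\lesssim\ell^2(1+B)$.

(b) Let $\epsilon=(h\ell)^{2/3}$, so that $2h\le\epsilon\le1$. Every time $t\ge\epsilon/l_i$ lies in a regular interval of agent $i$. Splitting at $\epsilon/l_i$ and using Cauchy–Schwarz and (7), we obtain
$$\int|r_i|\le2\epsilon+\Big(\frac{l_i}\epsilon\Big)^{1/2}\Big(\frac{4h^2}{l_i}\int t^2\Gamma_i(v)\Big)^{1/2}.$$
Averaging with the weights $\xi_i$ gives
$$B\le2\epsilon+2h\sqrt{2Q/\epsilon}\lesssim\epsilon\sqrt{1+B}.$$
Since $\epsilon\le1$, it follows that $B\lesssim\epsilon$. Now apply (8). ∎

**Remark 3.** By Theorems 4 and 5, the worst bias of $h$-local schedules over all strongly connected graphs with at most $n$ agents tends to zero if and only if $hn\to0$.

## V. EXAMPLE

Consider two agents with $a_{12}=a_{21}=1$. This graph is undirected, and it is also the directed ring with $n=2$. Both agents trigger at the multiples of $h$. In each period, agent 1 triggers again at offset $h/2$, and agent 2 at offset $3h/4$.

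If $z=x_1-x_2$ at the start of a period, direct integration gives the states at its end:
$$x_1^+=x_1-\Big(h-\frac{h^2}2\Big)z,\qquad x_2^+=x_2+\Big(h-\frac{3h^2}8+\frac{h^3}{16}\Big)z.$$
In each period, the sum $x_1+x_2$ increases by $(h^2/8+h^3/16)z$, and $z$ is multiplied by $1-2h+7h^2/8-h^3/16$. Summing the geometric series gives
$$\beta=\frac{h(2+h)}{2(32-14h+h^2)}\ge\frac h{32}.$$

## VI. CONCLUSIONS

The conservation law that [1] records for communication has no size-independent approximate counterpart for distributed sensing on directed graphs. Any fixed window of inter-event times in $(0,\frac12)$ allows a vanishing fraction of a large ring to decide the outcome.

For exact measurements on balanced graphs, the worst bias has order $\min\{1,h\sqrt{\log n}\}$ under a common bound and $\min\{1,hn\}$ under degree-based bounds. On undirected graphs, degree-based bounds give any prescribed accuracy without knowledge of the network size.

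The constants were not optimized, and the one in Theorem 1 is very small, so that theorem is an asymptotic statement. Under degree-based bounds, the exact order of the bias remains open for undirected graphs and for unbalanced graphs.
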